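# Optimal Mistake Bounds for All Convex Surrogates at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the number of mistakes of a deterministic online classifier must exceed the surrogate loss of the best linear competitor, for every convex surrogate. The answer is given by one integral of the even part of the surrogate, and a single parameter-free algorithm attains it for all surrogates and competitors simultaneously. In particular, an integral test decides when the excess is bounded. Some continuously differentiable surrogates pass the test, with an algorithm that takes $O(d^2)$ time per step. For surrogates with positive second derivative at the origin, we show that a logarithmic excess is necessary and find its exact coefficient, which is proportional to $d-1$.

## 1 Introduction

Mistake bounds for linear classification in $\mathbb R^d$ compare the number $M$ of mistakes with the total loss $L_\varphi(u)$ of a competitor $u$. Here $\varphi$ is a convex upper bound on the zero-one loss with $\varphi(0)=1$. We call $M-L_\varphi(u)$ the *excess*.

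Since the learner only outputs signs, one algorithm can be analyzed against many surrogates. The Perceptron has excess $O(\|u\|\sqrt M)$ for all convex Lipschitz surrogates [Mohri and Rostamizadeh, 2013]. Orabona, Cesa-Bianchi and Gentile [2012, Theorem 4] introduced the family

$$\ell_\eta(z)=\Big[1-\tfrac{2}{2-\eta}z+\tfrac{\eta}{2-\eta}z^2\Big]_+,\qquad 0<\eta\le1 .$$

They bounded the excess of the Second-Order Perceptron, for all admissible $\eta$ together, by $\frac{d}{\eta(2-\eta)}\ln M+O(1)$. They gave no lower bound for classification.

This suggests a question that does not seem to have been studied. *Which property of a surrogate determines the best possible excess, and can one algorithm achieve the best excess for every surrogate?*

We show that the relevant property is the growth near zero of

$$\psi(z)=\tfrac12\big(\varphi(z)+\varphi(-z)\big)-1,$$

and that one algorithm suffices (Theorems 1 and 4). For competitors of norm at most $B$, with $B\ge\max\{d,4\}$, our bounds match up to absolute constants and an additive $O(d\ln B)$. For any fixed $d\ge2$ and $B\ge4$, they give the following rates over $T$ steps.

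| $\psi(z)$ near $0$ | Order of the minimax excess |
|---|---|
| $z^p$ with $1\le p<2$, or $z^2\ln^a(1/z)$ with $a>1$ | $1$ |
| $z^2\ln(1/z)$ | $\ln\ln T$ |
| $z^2$ | $\ln T$ |
| $z^p$ with $p>2$ | $T^{\frac{p-2}{2p-2}}(\ln T)^{\frac{p}{2p-2}}$ |
| $0$ (hinge loss) | $\sqrt T$ |

The general algorithm is not efficient, so we also give two efficient ones. The first has bounded excess for surrogates such as $1-3z+2|z|^{3/2}$, continued by zero for $z\ge1$ (Theorem 2). The second lowers the coefficient of Orabona et al. to $\frac{d-1}{\eta(2-\eta)}$, which we prove optimal (Theorems 3 and 5).

Bounded excess was previously available in two situations. Randomized predictions achieve it in expectation for standard surrogates [van der Hoeven, 2020, Sakaue et al., 2024], provided the label cannot depend on the realized prediction. Also, the horizon-free regret bounds of Cai et al. [2026] and Sakaue [2026] can be applied to the mistaken steps. This covers surrogates with a corner at the origin, and Sakaue's bound has a better dependence on $d$ than ours when $B$ is small. Such surrogates are not classification calibrated [Bartlett et al., 2006]. To our knowledge, ours is the first bounded deterministic excess for a calibrated surrogate.

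Our upper bound is related to the offset Rademacher analysis of Rakhlin and Sridharan [2014], with $\psi$ as the offset. It also resembles Dewasurendra's multiscale tests for inverse optimization, as described by Cai et al. [2026]. An additional difficulty here is that adapting to all surrogates with a mixture of martingales costs an iterated logarithm. We avoid this cost with an online form of the local lemma.

## 2 Definitions

At step $t$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts a sign, and receives $y_t\in\{-1,+1\}$. All learners are deterministic. Let $\mathcal M$ be the set of mistaken steps and $M=|\mathcal M|$. For a competitor $u$, write $z_t=y_tu^\top x_t$ and $L_\varphi(u)=\sum_t\varphi(z_t)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *surrogate* is a convex function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=1$ and right derivative $-1$ at zero. Any other negative slope reduces to this one by rescaling $u$. The function

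$$D(z)=\varphi(z)-1+z$$

is nonnegative, vanishes at zero, and is nondecreasing in $|z|$ on each half-line. Moreover, $2\psi(z)=D(z)+D(-z)$.

For $\lambda\ge0$ define the possibly infinite quantities

$$\kappa_\lambda(r)=\sup_{0<z\le\min\{r,1\}}\frac{z^2}{\psi(z)+\lambda},\qquad J_\lambda(B)=\int_0^B\kappa_\lambda(r)\,\frac{dr}{r}.$$

The function $\kappa_\lambda$ is nondecreasing and is constant on $[1,\infty)$. Monotonicity of $\psi$ gives $\kappa_\lambda(ar)\ge a^2\kappa_\lambda(r)$ for $0<a\le1$. Hence

$$J_\lambda(aB)\ge a^2J_\lambda(B)\quad(0<a\le1),\qquad J_\lambda(\sqrt B)\ge\tfrac12J_\lambda(B)\quad(B\ge1).\tag{1}$$

The *minimax excess* $\mathcal E_T(\varphi,B)$ is the infimum over learners of the supremum of $M-L_\varphi(u)$, over all $\|u\|\le B$ and all sequences of length at most $T$. In this definition the learner may know $\varphi$, $B$ and $T$.

Our algorithms change state only on mistakes. Such an algorithm can select a sign $\sigma$ and predict $-\sigma$, so that $y_t=\sigma$ whenever it errs. On $\mathcal M$ it therefore chooses the labels itself, as in the balancing games of Spencer [1977].

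## 3 Mistake bounds

We first prove a bound for all surrogates and then turn to efficient algorithms. Throughout this section, sums and counts over $t$ are restricted to $\mathcal M$.

**Theorem 1.** *For each $d$ there is a learner such that, for every sequence, every surrogate $\varphi$, and all $\lambda\ge0$, $B\ge4$ and $\|u\|\le B$,*

$$M\le L_\varphi(u)+\lambda M+Cd\big(J_\lambda(B)+\ln B\big).$$

The parameter $\lambda$ can be optimized in hindsight. For $\lambda\le1/2$, solving for $M$ replaces $\lambda M$ by $2\lambda L_\varphi(u)$ and doubles $C$. The bound then depends on the sequence only through the loss of the competitor.

The proof uses the following lemma, proved in the appendix. Independent random signs would violate it, by the law of the iterated logarithm.

**Lemma 1.** *Consider a countable family of tests $f$, each mapping instances to $[-1,1]$, with prices $\Lambda(f)\ge1$ such that $\sum_fe^{-\Lambda(f)}\le1$. There is a learner such that, for every sequence and every $f$,*

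$$\Big|\sum_ty_tf(x_t)\Big|\le C\sqrt{\Lambda(f)\Big(\sum_tf(x_t)^2+e^{-\Lambda(f)}n(f)\Big)},$$

*where $n(f)=\#\{t\in\mathcal M:f(x_t)\ne0\}$.*

*Proof of Theorem 1.* For $0<\alpha<\beta$, define the odd, 1-Lipschitz function

$$g_{\alpha,\beta}(z)=\operatorname{sign}(z)\big[\min\{|z|,\beta\}-\alpha\big]_+ .$$

Let $\mathcal N(b,\rho)$ be a $\rho$-net of the ball of radius $b$, of size at most $(3b/\rho)^d$. For all integer powers of two with $b\ge4$ and $4\rho\le\alpha<\beta\le2$, take the tests

$$\frac{g_{\alpha,\beta}(v^\top x)}{\beta},\qquad\frac{g_{\alpha,\beta}(v^\top x)-g_{\alpha,\beta}(v'^\top x)}{3\rho},\qquad\operatorname{sign}(v^\top x)\,\mathbf 1\{|v^\top x|>\alpha\}.$$

Here $v\in\mathcal N(b,\rho)$, and $v'\in\mathcal N(b,2\rho)$ satisfies $\|v-v'\|\le3\rho$. Give each test the price $C_0d\ln(b/\rho)$. At most $3m^3(3\cdot2^m)^{2d}$ tests have $b/\rho=2^m$, so the prices are admissible for a large absolute constant $C_0\ge2$. We use the learner of Lemma 1.

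Fix $\varphi,\lambda,B,u$ with $J_\lambda(B)<\infty$. Let $b$ be the power of two in $[B,2B)$, and put $\zeta_t=\min\{|z_t|,2\}$.

*Step 1: one range of margins.* We claim that, for powers of two $\alpha<\beta\le2$,

$$\Big|\sum_tg_{\alpha,\beta}(z_t)\Big|\le C\sqrt{d\ln(b/\alpha)\,V},\qquad V=\sum_{t:\,\zeta_t>\alpha/2}\min\{\zeta_t,\beta\}^2.\tag{2}$$

We use chaining [Dudley, 1967]. Let $\rho_j=2^{-j-2}\alpha$ and choose $v_j\in\mathcal N(b,\rho_j)$ within distance $\rho_j$ of $u$. Let $f_0$ be the test of the first kind for $v_0$, and $f_j$ the test of the second kind for $(v_j,v_{j-1})$. Then

$$g_{\alpha,\beta}(u^\top x)=\beta f_0(x)+\sum_{j\ge1}3\rho_jf_j(x).$$

All these tests vanish outside the $N$ steps with $\zeta_t>\alpha/2$, and $\alpha^2N\le4V$. We also have $\beta|f_0(x_t)|\le\min\{\zeta_t,\beta\}$ and $\beta^2e^{-\Lambda(f_0)}\le\alpha^2$. Lemma 1 thus bounds the left side of (2) by

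$$C\sqrt{d\ln(b/\alpha)(V+\alpha^2N)}+C\sum_{j\ge1}2^{-j}\alpha\sqrt{d\big(\ln(b/\alpha)+j\big)N},$$

which proves the claim.

*Step 2: all ranges.* Put $\varepsilon_i=2b^{1-2^i}$ for $i\ge0$. Then $\varepsilon_0=2$, $\varepsilon_{i+1}\le\varepsilon_i/4$, and $\ln(b/\varepsilon_{i+1})\le2^{i+1}\ln b$. The projection $\bar z$ of $z$ onto $[-2,2]$ equals $\sum_ig_{\varepsilon_{i+1},\varepsilon_i}(z)$.

Let $\mathcal M_j=\{t:\varepsilon_{j+1}<\zeta_t\le\varepsilon_j\}$ and $W_j=\sum_{t\in\mathcal M_j}\zeta_t^2$. For $(\alpha,\beta)=(\varepsilon_{i+1},\varepsilon_i)$, the quantity $V$ in (2) satisfies

$$\sqrt V\le\sqrt{W_{i+1}}+\sqrt{W_i}+\sum_{j<i}4^{-(i-j-1)}\sqrt{W_j}.$$

Summing (2) over $i$ and exchanging the sums gives

$$\sum_t\bar z_t\le C\sum_{j\ge0}\sqrt{2^jd\,W_j\ln b}.\tag{3}$$

*Step 3: passing to the even part.* Set $\Delta(z)=\min\{D(z),|z|\}$ on $[-\frac12,\frac12]$, and extend $\Delta$ by its endpoint values. Then

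$$1-\varphi(z)\le\bar z-\Delta(z).\tag{4}$$

For $z\le2$ this follows from $z\le\bar z$ and $\Delta\le D$. For $z>2$ it follows from $\varphi\ge0$.

Let $\tau_k=2^{-k}$ for $k\ge1$. Take a test of the third kind with $\alpha=2\tau_k$ and $\|v-u\|\le\rho=\alpha/4$. Suppose $y_tf(x_t)$ is positive on $n^+$ steps and negative on $n^-$ steps, and let $n=n^++n^-$. Lemma 1 gives $|n^+-n^-|\le n/2+C\Lambda(f)$. Hence, for either sign,

$$\#\{t:\pm z_t>\tau_k\}\ge n^\pm\ge\tfrac14\#\{t:|z_t|>4\tau_k\}-Cd\ln(b/\tau_k).$$

Multiply by $\Delta(\pm\tau_k)-\Delta(\pm\tau_{k+1})\in[0,\tau_k]$ and sum over $k$ and both signs. The left side telescopes to at most $\sum_t\Delta(z_t)$, and the error terms total at most $Cd\ln b$.

On the right, a step with $z_t\neq0$ contributes $\frac14(\Delta(\tau)+\Delta(-\tau))$, where $\tau$ is the largest $\tau_k<|z_t|/4$. Note that $\tau\ge\zeta_t/8$. Writing $\tilde\psi(z)=\min\{\psi(z),z\}$, we obtain

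$$\sum_t\Delta(z_t)\ge\tfrac14\sum_t\tilde\psi(\zeta_t/8)-Cd\ln b.\tag{5}$$

*Step 4: summation.* Let $\Psi_j=\sum_{t\in\mathcal M_j}\big(\tilde\psi(\zeta_t/8)+\lambda\big)$. For $0<z\le\min\{\varepsilon_j,1\}$ we have

$$z^2\le\big(\kappa_\lambda(\varepsilon_j)+\varepsilon_j\big)\big(\tilde\psi(z)+\lambda\big).$$

Therefore $W_j\le64(\kappa_\lambda(\varepsilon_j)+\varepsilon_j)\Psi_j$. Combining (3), (4) and (5), and maximizing over each $\Psi_j$, yields

$$\begin{aligned}M-L_\varphi(u)-\lambda M&\le\sum_j\Big(C\sqrt{2^jd\,W_j\ln b}-\tfrac14\Psi_j\Big)+Cd\ln b\\&\le Cd\ln b\,\Big(1+\sum_j2^j\big(\kappa_\lambda(\varepsilon_j)+\varepsilon_j\big)\Big).\end{aligned}$$

Here $\sum_j2^j\varepsilon_j\le4$. For $j\ge1$ we have $2^j\ln b=2\ln(\varepsilon_{j-1}/\varepsilon_j)$, and for $j=0$ we have $\ln b\le3\ln(B/\varepsilon_0)$. Since $\kappa_\lambda$ is nondecreasing, $\sum_j2^j\kappa_\lambda(\varepsilon_j)\ln b\le3J_\lambda(B)$. □

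### 3.1 Bounded excess in quadratic time

Consider a learner that has made $m$ mistakes, and let $\theta=\sum y_tx_t$ and $A=\sum x_tx_t^\top$ over those steps. The Second-Order Perceptron with parameter $\alpha$ predicts the sign of $\theta^\top(\alpha I+A)^{-1}x$. It satisfies [Cesa-Bianchi et al., 2005]

$$\theta^\top(\alpha I+A)^{-1}\theta\le\ln\det(I+A/\alpha)\le d\ln\Big(1+\frac m{d\alpha}\Big).\tag{6}$$

Indeed, on a mistake the cross term is nonpositive. The left side thus grows by at most $x^\top(\alpha I+A+xx^\top)^{-1}x$, which is at most the increase of the log-determinant.

Let $G_t$ be $I$ plus the sum of $xx^\top$ over the mistakes before step $t$. The *leverage* of $x_t$ is $s_t=x_t^\top G_t^{-1}x_t\le1$. The Cauchy–Schwarz inequality and the determinant bound give, for $\|u\|\le B$ and every $\mathcal S\subseteq\mathcal M$,

$$z_t^2\le s_t\Big(B^2+\sum_{t'}z_{t'}^2\Big),\qquad\sum_{t\in\mathcal S}s_t\le2d\ln\big(1+|\mathcal S|/d\big).\tag{7}$$

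Algorithm 1 divides the instances among Second-Order Perceptrons according to leverage. Division by uncertainty is familiar from linear bandits [Auer, 2002]. Here the thresholds decrease doubly exponentially: $\alpha_0=1$ and $\alpha_i=2^{-2^i}$ for $i\ge1$. Steps with $x_t=0$ add nothing to the excess and are ignored.

> **Algorithm 1** Layered Second-Order Perceptron
>
> Copy $i$ has parameter $\alpha_i$ and is created when first needed. At step $t$:
> 1. Find $i$ with $\alpha_{i+1}<s_t\le\alpha_i$, and predict with copy $i$.
> 2. On a mistake, update copy $i$ and the matrix $G_t$.

With rank-one updates of the inverses, each step takes $O(d^2)$ operations.

**Theorem 2.** *Let $B\ge1$. Suppose $D(z)\ge z^2\omega(|z|)$ for $0<|z|\le B$, where $\omega$ is positive and nonincreasing. For $M\ge1$ and all $\|u\|\le B$, Algorithm 1 satisfies*

$$M\le L_\varphi(u)+Cd\int_{1/M}^1\frac{dr}{r\,\omega(r)}+C',$$

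*where $C'$ depends only on $d$, $B$ and $\omega(B)$.*

*Proof.* Let $S_i$ and $X_i$ be the sums of $z_t$ and $z_t^2$ over the $m_i$ mistakes of copy $i$. By (7) and $\ln(1+a)\le\sqrt a$, we have $m_i/d\le4/\alpha_{i+1}^2$. So (6) gives $S_i\le C\sqrt{2^id(\alpha_iB^2+X_i)}$. With $Y=B^2+\sum_iX_i$, it follows that

$$M-L_\varphi(u)\le CB\sqrt d+C\sum_i\sqrt{2^idX_i}-\frac{\omega(B)}2(Y-B^2)-\frac12\sum_tD(z_t).$$

The copies with $\alpha_i\ge Y^{-2}$ contribute at most $C\sqrt{dY\ln(2Y)}$ to the first sum. The term linear in $Y$ absorbs this, up to a constant $C'$.

In every other copy, (7) gives $|z_t|\le r_i:=\alpha_i^{1/4}$. If $r_i<1/M$, then $X_i\le r_i$, and all such copies together contribute at most $C\sqrt d$. If $r_i\ge1/M$, the net contribution of copy $i$ is at most

$$C\sqrt{2^idX_i}-\tfrac12\omega(r_i)X_i\le\frac{C2^id}{\omega(r_i)}\le Cd\int_{r_i}^{\sqrt{r_i}}\frac{dr}{r\,\omega(r)}.$$

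These intervals have disjoint interiors and lie in $[1/M,1]$. □

A constant $\omega$ gives a logarithmic bound. The surrogate with exponent $3/2$ from the introduction admits $\omega(r)$ proportional to $r^{-1/2}$, so its excess is bounded.

### 3.2 The leading constant

Algorithm 2 mixes Gaussian potentials over the scale of the competitor, which saves one dimension. It is a deterministic use of the method of mixtures [de la Peña et al., 2004]. Define

$$\Phi_j(\theta,A)=\mathbb E_{v\sim N(0,4^{-j}I)}\,e^{\theta^\top v-v^\top Av/2}=\frac{\exp\big(\frac12\theta^\top(4^jI+A)^{-1}\theta\big)}{\sqrt{\det(I+4^{-j}A)}}.$$

> **Algorithm 2** Scale-Mixture Perceptron
>
> Start with $\theta=0$, $A=0$, $m=0$. An index $j\ge1$ is *active* if $2^{j-1}\le m+1$. At step $t$:
> 1. Let $\sigma\in\{-1,+1\}$ minimize $\sum_{j\text{ active}}j^{-2}\Phi_j(\theta+\sigma x_t,A+x_tx_t^\top)$, and predict $-\sigma$.
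> 2. On a mistake, add $y_tx_t$ to $\theta$, add $x_tx_t^\top$ to $A$, and increment $m$.

Each step takes time polynomial in $d$ and $\ln t$. In Theorems 3 and 5, asymptotic notation may depend on $d$, $B$ and $\varphi$.

**Theorem 3.** *Let $h,B>0$.*

1. *If $D(z)\ge hz^2/2$ on $[-B,B]$, then for all $\|u\|\le B$ Algorithm 2 satisfies*
$$M\le L_\varphi(u)+\frac{d-1}{2h}\ln(1+M)+O\big(\ln\ln(M+3)\big).$$
2. *If $D(z)=hz^2/2+o(z^2)$ as $z\to0$, then $\mathcal E_T(\varphi,B)\le\big(\frac{d-1}{2h}+o(1)\big)\ln T$.*

*Proof.* Since $\cosh a\le e^{a^2/2}$, the average of the two possible next values of $\Phi_j$ is at most its current value. So an update never increases the weighted sum over the currently active indices. Index $j$ becomes active when $\|\theta\|\le2^j$, and then $\Phi_j\le\sqrt e$. The weighted sum therefore never exceeds $\sqrt e\sum_j j^{-2}<3$. For active $j$, $\alpha=4^j$ and any $v$, this gives

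$$2\theta^\top v-v^\top Av\le\alpha\|v\|^2+\ln\det(I+A/\alpha)+2\ln(3j^2).$$

Choose the largest active $j$ with $4^j\|v\|^2\le1$, or $j=1$ if there is none. Then $\alpha\|v\|^2\le1+4\|v\|^2$, and at least one of two cases holds.

- If $\alpha>m^2$, the log-determinant is at most $1$.
- If $\alpha\|v\|^2>1/4$, the smallest eigenvalue of $A/\alpha$ is at most $4v^\top Av$. The other $d-1$ eigenvalues are at most $m$.

Put $v=\mu u$, $S=\theta^\top u$ and $X=u^\top Au$. In both cases, for every $\mu>0$,

$$2\mu S-\mu^2X\le(d-1)\ln(1+m)+\ln(1+4\mu^2X)+4\ln\ln(m+3)+4\mu^2B^2+C.\tag{8}$$

For Part 1, the excess is at most $S-hX/2$, which we may assume positive. Then (8) with $\mu=h/2$, together with $X\le B^2M$, gives $X=O(\ln(M+3))$. Applying (8) with $\mu=h$ finishes this part.

For Part 2, run two copies of Algorithm 2. The first receives the steps with $s_t>(\ln T)^{-2}$, and the second receives the rest. By (7), the first makes $O(\ln^3T)$ mistakes.

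By convexity there is $h_0>0$ with $D(z)\ge h_0z^2/2$ on $[-B,B]$. If the excess is positive, adding (8) for the two copies with $\mu=h_0/2$ shows that $\sum_tz_t^2=O(\ln T)$. By (7), every margin in the second copy then satisfies $z_t^2=O(1/\ln T)$. Thus, for any fixed $h'\in(0,h)$ and large $T$, we have $D(z_t)\ge h'z_t^2/2$ in that copy.

Now apply (8) with $\mu=h_0$ to the first copy and with $\mu=h'$ to the second. The excess is at most $\frac{d-1}{2h'}\ln T+O(\ln\ln T)$. □

## 4 Lower bounds

In this section every label contradicts the prediction, so the adversary only has to choose the instances and the competitor. It does so by running gradient descent on a threshold.

Let $a_0=0$, $a_t>0$ for $t\ge1$, $q_1=0$ and $q_{t+1}=q_t+y_t/a_t$. Expanding $(p-q_{t+1})^2$, as in the analysis of Zinkevich [2003], gives for every real $p$

$$\sum_{t=1}^ny_t(p-q_t)=\sum_{t=1}^n\frac1{2a_t}+\sum_{t=1}^n\frac{a_t-a_{t-1}}2(p-q_t)^2-\frac{a_n}2(p-q_{n+1})^2.\tag{9}$$

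**Theorem 4.** *Let $d\ge2$, $B\ge4$ and $\lambda>0$. For every surrogate and every learner, there are a sequence of length at most $dJ_\lambda(B)/\lambda$ and a competitor with $\|u\|\le B$ such that*

$$M\ge L_\varphi(u)+\lambda M+cd\,J_\lambda(B/\sqrt d)-Cd\ln B.$$

*Proof.* Put $\beta=B/\sqrt d$. We play successively in $\lfloor d/2\rfloor$ disjoint coordinate planes. In each plane the competitor will be $\beta(\xi,1)$ for some $|\xi|\le1$, so that $\|u\|\le B$.

Within a plane, phase $j=0,1,\dots$ starts with an interval $[\xi_j-4^{-j},\xi_j+4^{-j}]\subseteq[-1,1]$ of possible values of $\xi$, where $\xi_0=0$. Write $\xi=\xi_j+4^{-j}p$. Let $\delta\le\min\{1,\beta4^{-j}\}$ attain the supremum defining $\kappa_\lambda(\beta4^{-j})$, and set

$$K=\Big\lfloor\frac{\delta}{32(\psi(\delta)+\lambda)}\Big\rfloor.$$

If $K=0$, the phase is empty and we keep any quarter of the interval. Otherwise restart the recursion for $q_t$ with $a_t=2K$, and present

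$$x_t=\frac{\delta}{2\beta4^{-j}}\big(1,\,-\xi_j-4^{-j}q_t\big).$$

Stop at the first $n$ with $|q_{n+1}|=1/2$ or $n=K^2$. We have $\|x_t\|\le1$ and $z_t=\delta y_t(p-q_t)/2\in[-\delta,\delta]$.

Let $q=q_{n+1}$. Keep the quarter of the interval on which $|p|\in[\frac12,1]$ and $p$ has the sign of $q$, choosing either sign if $q=0$. For every such $p$, identity (9) gives

$$\sum_{t=1}^ny_t(p-q_t)=\frac n{4K}+Kq(2p-q)\ge\frac n{4K}+\frac{K|q|}2\ge\frac K4.$$

Since $D(z_t)\le2\psi(\delta)$, the phase contributes

$$\sum_{t=1}^n\big(1-\lambda-\varphi(z_t)\big)\ge\frac{\delta K}8-2K^2\big(\psi(\delta)+\lambda\big)\ge\frac{\delta K}{16}\ge\frac{\kappa_\lambda(\beta4^{-j})}{512}-\frac\delta{16}.$$

This also holds for empty phases. The length of the phase is at most $K^2\le\kappa_\lambda(\beta4^{-j})/(1024\lambda)$.

Choose $\xi$ in the intersection of the nested intervals, so that all these inequalities hold together. The values of $\delta$ sum to at most $C\ln B$. The monotonicity and scaling of $\kappa_\lambda$ give

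$$\frac{J_\lambda(\beta)}{\ln4}\le\sum_{j\ge0}\kappa_\lambda(\beta4^{-j})\le\frac{16J_\lambda(\beta)}{\ln4}.$$

Summing over phases and planes proves both the inequality and the bound on the length. □

Theorems 1 and 4 together identify the minimax excess.

**Corollary 1.** *Let $d\ge2$, $B\ge4$ and $F_T=\inf_{\lambda>0}\big(\lambda T+dJ_\lambda(B)\big)$. If $B\ge d$, then*

$$cF_T-Cd\ln B\le\mathcal E_T(\varphi,B)\le CF_T+Cd\ln B.$$

*If $B<d$, the same holds with $c/d$ in place of $c$. In both cases, $\sup_T\mathcal E_T(\varphi,B)$ is finite if and only if*

$$\int_0^1\ \sup_{0<z\le r}\frac{z^2}{\psi(z)}\ \frac{dr}r<\infty.$$

*Proof.* The upper bound follows from Theorem 1. For $\lambda>0$, $J_\lambda(B)$ is finite, positive, continuous and nonincreasing, so some $\lambda$ satisfies $\lambda T=dJ_\lambda(B)$. For this $\lambda$, the sequence of Theorem 4 has length at most $T$, and $dJ_\lambda(B)\ge F_T/2$. The lower bound now follows from (1).

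The displayed integral is $J_0(1)$. If it is finite, then so is $J_0(B)$ by (1), and Theorem 1 applies with $\lambda=0$. Otherwise $J_\lambda(B/\sqrt d)\to\infty$ as $\lambda\downarrow0$, by (1) and monotone convergence, and Theorem 4 forces unbounded excess. □

The table in the introduction follows by evaluating $J_\lambda$ for small $\lambda$. In the first row $J_0$ is finite. In the next three rows, $J_\lambda$ has order $\ln\ln\frac1\lambda$, $\ln\frac1\lambda$ and $\lambda^{2/p-1}\ln\frac1\lambda$, respectively. For the hinge loss, $J_\lambda(B)=(\frac12+\ln B)/\lambda$, so $F_T$ has order $\sqrt{dT\ln B}$.

A decreasing step size in (9) gives the exact constant in the logarithmic case.

**Theorem 5.** *Let $d\ge2$ and $B>0$. If $D(z)=hz^2/2+o(z^2)$ as $z\to0$, with $h>0$, then*

$$\mathcal E_T(\varphi,B)=\Big(\frac{d-1}{2h}+o(1)\Big)\ln T.$$

*Proof.* By Theorem 3, only the lower bound remains. Fix $h'>h$. Choose $0<\gamma\le B/(2\sqrt d)$ so that $D(z)\le h'z^2/2$ for $|z|\le2\gamma$. The competitor will be $u=2\gamma(p_1,\dots,p_{d-1},1)$ with $|p_i|\le1$. Set

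$$t_0=\frac{4\ln T}{(h'\gamma)^2},\qquad a_t=h'\gamma(t+t_0)\quad(t\ge1).$$

For each $i<d$ in turn, restart the recursion and present $x_t=(e_i-q_te_d)/2$. Stop when $|q_{n+1}|\ge1/2$ or $n=\lfloor T/d\rfloor$, and set $p_i=q_{n+1}$. For large $T$ the increments of $q_t$ are at most $1/2$, so $|p_i|\le1$. The margins are $z_t=\gamma y_t(p_i-q_t)\in[-2\gamma,2\gamma]$, and (9) gives

$$\sum_{t=1}^n\big(1-\varphi(z_t)\big)\ge\sum_{t=1}^n\Big(z_t-\frac{h'}2z_t^2\Big)=\frac1{2h'}\sum_{t=1}^n\frac1{t+t_0}+\frac{2p_i^2\ln T}{h'}.$$

Under either stopping condition, the right side is at least $\frac1{2h'}\ln T-O(\ln\ln T)$. Sum over $i$ and let $h'\downarrow h$. □

Without the normalization of the slope, the coefficient is $(d-1)\varphi'(0)^2/(2\varphi''(0))$. The minimax excess is therefore asymptotic to $(d-1)\ln T$ for the squared hinge loss, and to $\frac{d-1}2\log_2T$ for the base-two logistic loss.

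The loss $\ell_\eta$ is exactly quadratic near zero, so the last proof allows $h'=h$. It also dominates that quadratic everywhere, so Part 1 of Theorem 3 applies. Its minimax excess is thus

$$\frac{d-1}{\eta(2-\eta)}\ln T+O(\ln\ln T),$$

and Algorithm 2 attains this for all $\eta$ and $B$ simultaneously.

## 5 Conclusions and open problems

The even part of a convex surrogate determines the optimal order of its mistake bound. Knowing the surrogate, the norm of the competitor or its loss does not improve that order. The logarithm in second-order mistake bounds is unavoidable for surrogates that are quadratic at the origin, and it disappears when they are slightly more curved there.

Two questions remain open. The first is whether Theorem 1 can be achieved in polynomial time, since our efficient algorithms need curvature on both sides of the origin and have additive terms polynomial in $B$. The second is the exact dependence on $d$ when $B<d$.

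## Appendix

We prove Lemma 1. Assigning each step according to a rarely used test is in the spirit of Ville's [1939] construction for countably many selection rules. The potential $Z_I$ below is Shearer's [1985] polynomial from the local lemma, for a family of nested intervals.

*Proof of Lemma 1.* As explained in Section 2, we consider only mistaken steps and let the learner choose $y_t$. Steps on which all tests vanish are ignored.

*Levels.* Let $n_t(f)$ count the steps up to and including $t$ on which $f$ is nonzero. The level of step $t$ is

$$k_t=\min_{f:\,f(x_t)\ne0}\big\lceil\Lambda(f)+\ln n_t(f)\big\rceil .$$

It is known before $y_t$ is chosen. A test $f$ can witness $k_t\le k$ at most $e^{k-\Lambda(f)}$ times. Hence at most $e^k$ steps have level at most $k$.

*Potentials.* A *block* is a set $I=\{jw,\dots,(j+1)w-1\}$, where $j\ge0$ is an integer and $w\in\{1,2,4,\dots\}$. Write $k_I=\max I$. Let $w(f)$ be the power of two in $[\Lambda(f),2\Lambda(f))$. For a block of length $w$, define

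$$H_I=\big\{\pm\sqrt w\,e^{s-k_I/2}:s=0,\dots,2w\big\},$$

$$P_I=\frac{e^{-10w}}{|H_I|}\sum_{f:\,w(f)=w}e^{-\Lambda(f)}\sum_{\mu\in H_I}\ \prod_{t:\,k_t\in I}\frac{e^{\mu y_tf(x_t)}}{\cosh(\mu f(x_t))}.$$

Initially $0\le P_I\le e^{-10w}$. At each step, the average of the two possible next values of $P_I$ equals its current value.

*The learner.* Put $Z_I=1-P_I$ for a singleton, and $Z_I=Z_{I'}Z_{I''}-P_I$ for a block with halves $I',I''$. By induction on the length, initially $Z_I\ge2\cdot4^{-|I|}>0$. We show that the learner can keep every $Z_I$ positive.

A step of level $k$ changes only the blocks containing $k$, which form a chain $I_0\subset I_1\subset\cdots$. In each product $Z_{I'}Z_{I''}$ at most one factor changes. By induction, the average of the two possible next values of $Z_{I_m}$ is its current value. So for each $m$, some sign keeps $Z_{I_m}$ positive.

For $m\ge1$, the same sign keeps

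$$Z_{I_{m-1}}=\frac{Z_{I_m}+P_{I_m}}{Z_{I_m\setminus I_{m-1}}}$$

positive, because the denominator is unchanged. The sets of suitable signs are thus nonempty and decreasing in $m$. Some sign belongs to all of them, and the learner chooses it.

Since all $Z_I$ are positive, induction gives $Z_I\le1$. Hence $P_I<1$ for every block at all times.

*The bound.* Fix $f$ with $n=n(f)\ge1$, and let $w=w(f)$. For a block $I$ of length $w$, let $S_I$ and $V_I$ be the sums of $y_tf(x_t)$ and $f(x_t)^2$ over the steps with $k_t\in I$. From $P_I<1$, $|H_I|\le e^{2w}$ and $\cosh a\le e^{a^2/2}$, we get

$$\mu S_I-\mu^2V_I/2\le13w\qquad\text{for all }\mu\in H_I.$$

Put $V'_I=\max\{V_I,e^{k_I-4w}\}$. The bound on the number of steps gives $V_I'\le e^{k_I}$. So $H_I$ contains numbers of both signs whose magnitude is within a factor $e$ of $\sqrt{w/V'_I}$. It follows that $|S_I|\le C\sqrt{wV'_I}$.

Every step with $f(x_t)\ne0$ has level at most $\Lambda(f)+\ln n+1$, so only blocks with $k_I\le\ln n+2w$ matter. At most three of them have $k_I>\ln n-w$, and each of these satisfies

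$$V'_I\le\sum_tf(x_t)^2+e^{-w}n.$$

Over the remaining blocks, $\sum_I\sqrt{V'_I}\le\sum_Ie^{k_I/2}\le C\sqrt{e^{-w}n}$. Summing the bounds on $|S_I|$ and using $\Lambda(f)\le w<2\Lambda(f)$ proves the lemma. □
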